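\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gin}{\Gamma_{\mathrm{in}}}
\newcommand{\Gout}{\Gamma_{\mathrm{out}}}
\newcommand{\Gwall}{\Gamma_{\mathrm{wall}}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
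\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Flutter of heavy elastic bodies in slow channel flow]
{Flutter of heavy undamped elastic bodies in slow two-dimensional Navier-Stokes channel flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{74F10, 35B32, 35Q30, 74J15}
\keywords{fluid-structure interaction, flutter, Hopf bifurcation, Rayleigh waves, Navier-Stokes equations, mixed boundary conditions}

\begin{abstract}
We study a smooth, homogeneous, isotropic, linearly elastic body without damping, clamped along a rigid core and immersed in a planar Navier-Stokes channel flow. A do-nothing outlet lies more than one channel width behind the body, and the inflow is a steady profile $g$ times an amplitude $\eps$. We assume that the Stokes flow with inflow $g$ has nonzero mean shear stress on the body, which holds for all $g$ outside a hyperplane. For large solid density $\rho$, the linearization at the small steady state has no eigenvalue in the closed right half-plane if $\eps\le c\rho^{-1/2}$, and it has unstable eigenvalues if $\rho^{-1/2+\delta}\le\eps\le\eps_1(\delta)$, for any $\delta\in(0,1/2)$. If the core is star-shaped, non-stationary time-periodic solutions of the nonlinear moving-interface problem bifurcate between these two ranges. No spectral hypothesis is made. The instability is caused by Rayleigh surface waves, which the shear stress amplifies.
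\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We are concerned with the dynamics near the steady states of a fluid-structure interaction (FSI) problem in a planar channel. A doughnut-shaped elastic body is clamped along a rigid core and surrounded by a Navier-Stokes fluid. The velocity is prescribed at the inlet, vanishes on the walls, and satisfies the do-nothing condition at the outlet. In this geometry Lasiecka, Szulc, and \.Zochowski \cite{LSZ} construct steady states for small inflows and minimize the drag. Hinterm\"uller and Kr\"oner \cite{HK} show that the steady state is a continuously differentiable function of the inflow.

Optimizing over steady states presupposes that a steady inflow produces a steady response. We show that this can fail at arbitrarily small inflows. The deciding parameter is the density $\rho$ of the solid, which does not occur in the steady equations.

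The body is smooth, of otherwise arbitrary shape, and obeys undamped homogeneous isotropic linear elasticity. The outlet lies more than one channel width behind it. The interface moves with the body and transmits the full fluid stress, whereas \cite{HK} retains only the pressure. The inflow is $\eps g$ with a fixed profile $g$. Let $\tau$ be the shear stress that the Stokes flow with inflow $g$ exerts on the undeformed interface $\Gamma$, and assume
\begin{equation}\label{shear}
\int_\Gamma \tau\,ds\neq0 .
\end{equation}
For every body this excludes only a hyperplane of profiles. It holds, for instance, for parabolic inflow past a small disc off the axis of the channel. For each $\delta\in(0,1/2)$ and all sufficiently large $\rho$ we prove the following.
\begin{itemize}
\item[(a)] If $0\le\eps\le c_1\rho^{-1/2}$, the linearization at the steady state has no eigenvalue with nonnegative real part (Theorem \ref{thm:stable}).
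\item[(b)] If $\rho^{-1/2+\delta}\le\eps\le\eps_1$, it has non-real eigenvalues with positive real part (Theorem \ref{thm:unstable}).
\item[(c)] If the core is star-shaped, non-stationary time-periodic solutions of the nonlinear system with steady inflow bifurcate at an amplitude between $c_1\rho^{-1/2}$ and $\rho^{-1/2+\delta}$ (Theorem \ref{thm:main}).
\end{itemize}
The constants $c_1$ and $\eps_1$ do not depend on $\rho$. Thus flutter sets in at the amplitude $\rho^{-1/2+o(1)}$, which up to the $o(1)$ is the speed of elastic waves.

There are three difficulties. (i) Neither the geometry nor the steady state is explicit, and the unstable modes have to be found among the high elastic modes. (ii) The energy of the solid is recovered from the viscous dissipation only with a loss of derivatives, so we cannot use the implicit function theorem. (iii) Nothing is known about multiplicity, transversality or resonances of the critical eigenvalues.

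For (i) we compute the linearized fluid load and show that it feeds one of two counter-propagating Rayleigh waves, at a rate proportional to \eqref{shear}. For (ii) we close the estimate with the most time derivatives in the fluid alone, and use the solid only at low order. Here the do-nothing condition is needed, because it controls the mean of the pressure. For (iii) we use holomorphic dependence on the control amplitude and an equivariant degree argument.

\textbf{Related literature.} \emph{On steady FSI problems:} Small steady states in smooth domains are constructed by Grandmont \cite{Gr} and by Galdi and Kyed \cite{GK}. Wick and Wollner \cite{WW} prove differentiability with respect to the data for a Stokes fluid, and Miku\v{s} and Muha \cite{MM} prove analyticity for a beam model. These papers, like \cite{LSZ,HK}, do not treat dynamic stability.

\emph{On evolutionary FSI problems:} Coutand and Shkoller \cite{CS} prove local existence for an undamped elastic body. Our treatment of the pressure in the time-differentiated equations goes back to that theory. For small global solutions with damping see Ignatova et al.\ \cite{IKLT}. Periodic solutions under periodic forcing are obtained by M\^indril\u{a} \cite{Mi} for plates, and by Mosn\'y et al.\ \cite{MMSW} for a linear heat-wave system with fixed interface. As in \cite{MMSW}, we recover the hyperbolic component from the interface and pay with time regularity.

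\emph{On flow-induced oscillations:} The closest result is that of Bonheure, Galdi, and Gazzola \cite{BGG}. They prove Hopf bifurcation for a rigid body on springs in an exterior flow, assuming that a simple non-resonant eigenvalue crosses the imaginary axis transversally. For plane Poiseuille flow between rigid walls such assumptions are verified by Li, Wang, and Zhang \cite{LWZ}. That a shear flow can amplify waves on a flat compliant wall is known from modal calculations, see Benjamin \cite{Be} and Kumaran, Fredrickson, and Pincus \cite{KFP}. We know of no earlier proof of self-sustained oscillations for a bulk elastic body in a Navier-Stokes fluid.

Rayleigh waves on curved boundaries are analyzed by Taylor \cite{Ta} and by Stefanov and Vodev \cite{SV}. The degree argument belongs to the theory of Alexander and Yorke \cite{AY} and Ize \cite{Iz,IV}.

\textbf{Notation:} We omit the dimension of the target in function spaces and complexify them when needed. We write $(\nabla w)_{ij}=\partial_jw_i$ and $e(w)=\frac12(\nabla w+\nabla w^\top)$. The product $(\cdot,\cdot)_i$ of $L^2(\Om_i)$ and all other forms are antilinear in the second argument, and functionals are antilinear. The norms of $H^{\pm1/2}(\Gamma)$ are denoted by $|\cdot|_{\pm1/2}$, and $c>0$ is a generic constant.

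\smallskip
Structure of the paper: Section \ref{sec:domain} describes the model and Section \ref{sec:steady} its steady states. In Section \ref{sec:lin} we study the linearized equations and prove (a). Section \ref{sec:inst} contains the proof of (b) and Section \ref{sec:per} that of (c). The appendices provide product estimates and the degree argument.

\section{The domain}\label{sec:domain}

Let $D=(0,L)\times(0,1)$, with inlet $\Gin$ at $x_1=0$, outlet $\Gout$ at $x_1=L$, and horizontal walls $\Gwall$. Let $\Om_0$ and $B$ be simply connected $C^\infty$ domains with
\[
\overline{\Om_0}\subset B,\qquad \overline B\subset(0,L-1)\times(0,1).
\]
The core is $\Om_0$, the solid occupies $\Om_1=B\setminus\overline{\Om_0}$, and the reference fluid domain is $\Om_2=D\setminus\overline B$. We set $\Om=D\setminus\overline{\Om_0}$, $\Gamma_1=\partial\Om_0$ and $\Gamma=\partial B$. The unit normal $\bn$ on $\Gamma$ points into the fluid, the frame $(\bt,\bn)$ is positively oriented, and $s$ is the arc length in the direction $\bt$.

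The fluid has density one and viscosity $\nu>0$. The solid has density $\rho\ge1$ and Lam\'e constants $\mu>0$, $\mu'\ge0$. The stresses are
\[
\sigma[u]=2\mu e(u)+\mu'(\dv u)I,\qquad \TT(w,p)=2\nu e(w)-pI .
\]
Fix a real profile $g\in H^{1/2}_{00}(\Gin)$. Let $\Om_2[u]$ be the part of $D$ outside the curve $(\mathrm{id}+u)(\Gamma)$. We consider
\begin{equation}\label{FSI}
\left\{\begin{aligned}
\rho\,\partial_t^2u&=\dv\sigma[u]&&\text{in }\Om_1,\\
u&=0&&\text{on }\Gamma_1,\\
\partial_t\tilde w+(\tilde w\cdot\nabla)\tilde w&=\dv\TT(\tilde w,\tilde p),\quad \dv\tilde w=0&&\text{in }\Om_2[u],\\
\tilde w&=\eps g&&\text{on }\Gin,\\
\tilde w&=0&&\text{on }\Gwall,\\
\nu\partial_1\tilde w-\tilde pe_1&=0&&\text{on }\Gout,\\
\tilde w\circ(\mathrm{id}+u)&=\partial_tu&&\text{on }\Gamma,\\
\sigma[u]\bn&=\big(\TT(\tilde w,\tilde p)\circ(\mathrm{id}+u)\big)\cof(I+\nabla u)\bn&&\text{on }\Gamma.
\end{aligned}\right.
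\end{equation}
Constants may depend on the geometry and on $\nu,\mu,\mu',g$. Before Section \ref{sec:per} they do not depend on $\rho$.

\subsection{The flow map}
For $i=1,\dots,4$ let $C_i=\{x\in\Om_2:\operatorname{dist}(x,\Gamma)<id_0\}$. We take $d_0$ so small that these sets are smooth collars and $\overline{C_4}\subset(0,L-1)\times(0,1)$. Let $\mathcal Du$ be the harmonic extension of $u|_\Gamma$ to $\Om_2$ with zero values on $\partial D$, multiplied by a fixed smooth cut-off that equals one near $\Gamma$ and zero outside $C_1$. Then $\mathcal D$ is bounded from $H^{1/2}(\Gamma)$ to $H^1(\Om_2)$ and from $W^{7/4,4}(\Gamma)$ to $W^{2,4}(\Om_2)$.

For $u$ small in $W^{2,4}(\Om_1)$ the flow map $\Phi=\mathrm{id}+\mathcal Du$ is a $C^1$ diffeomorphism from $\Om_2$ onto $\Om_2[u]$. We set
\[
\eta=\mathcal Du,\quad F=\nabla\Phi,\quad J=\det F,\quad K=\cof F=I+(\dv\eta)I-\nabla\eta^\top,
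\]
and $w=\tilde w\circ\Phi$, $p=\tilde p\circ\Phi$.

\subsection{Transformation of the system}
We use the test spaces
\begin{align*}
V_1&=\{\phi\in H^1(\Om_1):\phi=0\text{ on }\Gamma_1\},\\
V_2&=\{\phi\in H^1(\Om_2):\phi=0\text{ on }\Gin\cup\Gwall\},\qquad V_2^0=\{\phi\in V_2:\phi=0\text{ on }\Gamma\},
\end{align*}
and $V=\{\phi\in H^1(\Om):\phi|_{\Om_i}\in V_i,\ i=1,2\}$. With $\theta(x)=1-(x_1-L+1)_+^2$ we define
\[
a_1(u,\phi)=(\sigma[u],\nabla\phi)_1,\qquad
a_2(w,\phi)=\nu(\nabla w,\nabla\phi)_2+\nu(\nabla w^\top,\nabla(\theta\phi))_2 .
\]
For solenoidal $w$ the last term reduces to a boundary term on $\Gamma$. Hence $a_2$ produces the stress $\TT$ on $\Gamma$ and the do-nothing condition on $\Gout$.

The states $X=(u,w,p)$ lie in $\cX_0=V_1\times H^1(\Om_2)\times L^2(\Om_2)$ or in
\[
\cX=\{X\in\cX_0: u\in W^{2,4}(\Om_1),\ w\in W^{1,4}(C_3)\cap W^{2,4}(C_2),\ p\in W^{1,4}(C_2)\}.
\]
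The data $(\ell,d)$ lie in $\cY_0=V'\times L^2(\Om_2)$ or in the subspace $\cY$ of pairs with
\[
\ell(\phi)=(f,\phi)_{L^2(\Om)}+(G,\nabla\phi)_2,\qquad f\in L^{4/3}(\Om)\cap L^4(\Om_1\cup C_3),
\]
where $G,d\in W^{1,4}(\Om_2)$ vanish outside $C_1$. All spaces carry their natural norms. A force $f\in L^4(\Om)$ is regarded as an element of $\cY$ with $G=0$, $d=0$. No regularity at the corners of $D$ will be needed.

With the transformed stress $\TT_u(w,p)=\big(\nu\nabla wF^{-1}+\nu F^{-\top}\nabla w^\top-pI\big)K$ we put
\begin{align*}
\cL X&=\big(a_1(u,\cdot)+a_2(w,\cdot)-(p,\dv\cdot)_2,\ \dv w\big),\\
\cQ(X)&=\big((\TT(w,p)-\TT_u(w,p),\nabla\cdot)_2-(\nabla w\,K^\top w,\cdot)_2,\ (I-K):\nabla w\big),\\
\cI(X)&=\begin{cases}-\rho\,\partial_t^2u&\text{in }\Om_1,\\ -J\partial_tw+\nabla w\,K^\top\partial_t\eta&\text{in }\Om_2.\end{cases}
\end{align*}
After the change of variables, \eqref{FSI} reads
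\begin{equation}\label{ALE}
\left\{\begin{aligned}
&\cL X=\cQ(X)+\cI(X),\\
&w=\partial_tu\text{ on }\Gamma,\quad w=\eps g\text{ on }\Gin,\quad w=0\text{ on }\Gwall.
\end{aligned}\right.
\end{equation}
By a solution we mean a real $X\in C^1(\R;\cX)$ with values in a small ball and with $u\in C^2(\R;L^4(\Om_1))$ that satisfies \eqref{ALE}.

Since $W^{1,4}$ is an algebra embedded in $L^\infty$, the map $\cQ$ is holomorphic from a ball of $\cX$ into $\cY$. It vanishes to second order at zero. For $X\in\cX$ the functions $\nabla\eta$, $w$, $\nabla w$, $p$ are bounded on $C_1$. Therefore $\cQ'(X)$ extends to an operator $\cX_0\to\cY_0$, which is holomorphic in $X$ and has norm $O(\|X\|_\cX)$. It involves displacements only through their traces on $\Gamma$, and test functions only through their restrictions to $\Om_2$.

\section{Existence of steady solutions}\label{sec:steady}

\subsection{The system without inertia}

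\begin{lemma}\label{lem:coercive}
We have $\Re a_2(v,v)\ge c\|v\|_{H^1}^2$ for $v\in V_2$, and $\dv\colon V_2^0\to L^2(\Om_2)$ is onto.
\end{lemma}

\begin{proof}
Let $E=(1-\theta)|\nabla v|^2+2\theta|e(v)|^2$. Then
\[
\nu^{-1}a_2(v,v)=\int_{\Om_2}E+\int_{\Om_2}\partial_1\theta\,(\bar v_1\partial_1v_1+\bar v_2\partial_2v_1).
\]
We have $|\partial_1\theta|=2\sqrt{1-\theta}$. On each cross-section with $x_1>L-1$, Poincar\'e's inequality bounds the integral of the last integrand by
\[
\tfrac2\pi\sqrt{1-\theta}\,\|\partial_2v_1\|\big(\|\partial_1v_1\|+\|\partial_2v_2\|\big)
\le\tfrac{1-\theta}2\|\partial_2v_1\|^2+\tfrac4{\pi^2}\big(\|\partial_1v_1\|^2+\|\partial_2v_2\|^2\big),
\]
with norms in $L^2(0,1)$. This is at most $\frac12\int E\,dx_2$. Since $E\ge|e(v)|^2$, Korn's inequality gives the first claim. The divergence maps $H^1_0(\Om_2)$ onto the functions of mean zero \cite[Ch.~III]{Ga}, and $V_2^0$ contains a field with nonzero flux through $\Gout$. This gives the second claim.
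\end{proof}

Hence the Stokes problem associated with $a_2$ and its adjoint are uniquely solvable for arbitrary Dirichlet data on $\Gamma$. For $\phi\in H^{1/2}(\Gamma)$ we define $\Psi=\Psi[\phi]\in V_2$ and $\varpi\in L^2(\Om_2)$ by
\begin{equation}\label{Psi}
\Psi|_\Gamma=\phi,\qquad\dv\Psi=0,\qquad a_2(v,\Psi)=(\dv v,\varpi)_2\quad\text{for }v\in V_2^0 .
\end{equation}
In $\{x_1<L-1\}$ this is the usual Stokes system.

We use two standard facts on the Dirichlet problems for the Lam\'e and Stokes systems near a smooth boundary \cite{ADN,Ga,HW}. The first is the local $W^{2,q}$ estimate, $1<q<\infty$. The second is that the maps from the Dirichlet datum on $\Gamma$ to the gradient and to the traction on $\Gamma$ are classical pseudodifferential operators of order one, whose principal symbols are those of the half-plane problem.

\begin{lemma}\label{lem:S}
There is $r_0\in(0,1)$ such that, whenever $\Re\lambda\ge0$ or $|\lambda|<r_0$, the problem $\cL X=(\ell,d)\in\cY_0$ with
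\begin{equation}\label{bc}
w\in V_2,\qquad w=\lambda u\text{ on }\Gamma
\end{equation}
has a unique solution $X=S(\lambda)(\ell,d)\in\cX_0$. Both as an operator $\cY_0\to\cX_0$ and as an operator $\cY\to\cX$, the map $S(\lambda)$ is holomorphic in $\lambda$ and uniformly bounded.
\end{lemma}

\begin{proof}
First solve the Lam\'e and Stokes problems with zero data on $\Gamma$. If $(\ell,d)\in\cY$, the local estimate with $q=4/3$ gives $w\in W^{1,4}(C_3)$ and $p\in L^4(C_3)$. The estimate with $q=4$ then shows that the solution lies in $\cX$.

It remains to solve $(\Lambda_1+\lambda\Lambda_2)\xi=f$ for $\xi=u|_\Gamma$. Here $\Lambda_1,\Lambda_2$ are the Dirichlet-to-Neumann operators of $a_1,a_2$, and the traction residual $f$ lies in $H^{-1/2}(\Gamma)$, respectively $W^{3/4,4}(\Gamma)$. The operator $\Lambda_1$ is Hermitian and coercive on $H^{1/2}(\Gamma)$, and $\Re\Lambda_2$ is coercive.

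For $\Re\lambda\ge0$ the operator $(\Lambda_1+\lambda\Lambda_2)/(1+|\lambda|)$ belongs to the compact family
\[
\{\alpha_1\Lambda_1+\alpha_2\Lambda_2:\ \alpha_1\ge0,\ \Re\alpha_2\ge0,\ \alpha_1+|\alpha_2|=1\}.
\]
Each member is coercive, after multiplication by $\bar\alpha_2$ if $\alpha_2\ne0$. It is thus elliptic and invertible, also from $W^{7/4,4}(\Gamma)$ to $W^{3/4,4}(\Gamma)$. By compactness, $(1+|\lambda|)\|\xi\|\le c\|f\|$ in both pairs of spaces. This bounds the Dirichlet data $\xi$ of $u$ and $\lambda\xi$ of $w$. For small $|\lambda|$ we use a Neumann series.
\end{proof}

\subsection{The steady branch}
Let $(W,P)$ be the Stokes flow past the undeformed body. That is, $\dv W=0$, $W=g$ on $\Gin$, $W=0$ on $\Gamma\cup\Gwall$, and $a_2(W,\phi)=(P,\dv\phi)_2$ for $\phi\in V_2^0$. It is smooth up to $\Gamma$. Its stress $T=\TT(W,P)$ satisfies
\begin{equation}\label{wall}
\nu\,\partial_\bn W=\tau\bt,\qquad T=-PI+\tau(\bt\otimes\bn+\bn\otimes\bt)\quad\text{on }\Gamma,
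\end{equation}
which defines the shear stress $\tau$. Let $u^1$ be the elastic equilibrium under the traction $T\bn$. Then $X^1=(u^1,W,P)\in\cX$ and $\cL X^1=0$.

The following is the counterpart of \cite{LSZ,HK} for our coupling.

\begin{proposition}\label{prop:steady}
There is $\eps_0>0$ such that for complex $|\eps|<\eps_0$ the steady version of \eqref{ALE} has a unique small solution $X_\eps=(u_\eps,w_\eps,p_\eps)\in\cX$. It is holomorphic in $\eps$, real for real $\eps$, independent of $\rho$, and $X_\eps=\eps X^1+O(\eps^2)$.
\end{proposition}

\begin{proof}
Apply the holomorphic implicit function theorem to $X=\eps X^1+S(0)\cQ(X)$.
\end{proof}

We will decrease $\eps_0$ finitely many times, independently of $\rho$.

\begin{hypothesis}\label{hyp:shear}
The mean shear stress does not vanish, i.e., \eqref{shear} holds.
\end{hypothesis}

\begin{lemma}
(i) The profiles $g$ violating Hypothesis \ref{hyp:shear} form a closed hyperplane.

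(ii) The hypothesis holds for $g=(x_2(1-x_2),0)$ if $B$ is a sufficiently small disc with a fixed center $x^0$, $x^0_2\ne1/2$.
\end{lemma}

\begin{proof}
(i) Let $\Psi=\Psi[\bt]$. By Green's formula $-\int_\Gamma\tau\,ds=a_2(W,\Psi)$, and this equals the pairing of $g$ with the traction of $(\Psi,\varpi)$ on $\Gin$. Suppose it vanishes for all $g$. Then the extension of $(\Psi,\varpi)$ by zero across $\Gin$ solves the Stokes system. By analyticity $\Psi=0$ in the connected set $\Om_2\cap\{x_1<L-1\}$. This contradicts $\Psi|_\Gamma=\bt$.

(ii) Let $R$ be the radius. On circles $|x-x^0|=r$ in a fixed neighborhood of $x^0$, the mean azimuthal velocity solves $v''+v'/r-v/r^2=0$. So it equals $A_R(r-R^2/r)$, and $|\int_\Gamma\tau\,ds|=4\pi\nu R|A_R|$.

Let $W^0$ be the Poiseuille flow. Normalize its stream function to vanish at $x^0$ and apply a logarithmic cut-off. This gives compactly supported solenoidal fields that equal $W^0$ on $B$ and tend to zero in $H^1(D)$ as $R\to0$. By coercivity, $W$ extended by zero tends to $W^0$ in $H^1(D)$. Hence $A_R\to\frac12\operatorname{curl}W^0(x^0)\ne0$.
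\end{proof}

\section{The linearized equations}\label{sec:lin}

We linearize \eqref{ALE} at $X_\eps$ and replace $\partial_t$ by $\lambda$. This gives
\begin{equation}\label{lin}
\cL X-\cQ'(X_\eps)X-\cI_\lambda X=(\ell,d)\quad\text{together with \eqref{bc}},
\end{equation}
where, with $J_\eps,K_\eps$ the coefficients belonging to $u_\eps$,
\[
\cI_\lambda X=-\rho\lambda^2u\ \text{ in }\Om_1,\qquad
\cI_\lambda X=-\lambda J_\eps w+\lambda\nabla w_\eps K_\eps^\top\mathcal Du\ \text{ in }\Om_2 .
\]
We call $\lambda$ an \emph{eigenvalue} if \eqref{lin} with zero data has a solution $X\in\cX_0\setminus\{0\}$.

For $|\eps|<\eps_0$ the operator $S_\eps(\lambda)=(I-S(\lambda)\cQ'(X_\eps))^{-1}S(\lambda)$ has the bounds of Lemma \ref{lem:S}. The operator
\begin{equation}\label{T}
\cT(\lambda,\eps)=\cI_\lambda S_\eps(\lambda)\colon L^4(\Om)\to L^4(\Om),\qquad
\|\cT(\lambda,\eps)\|\le c(\rho|\lambda|^2+|\lambda|),
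\end{equation}
is compact and holomorphic in $(\lambda,\eps)$. The substitution $Z=\cI_\lambda X$, $X=S_\eps(\lambda)Z$ shows that $\lambda$ is an eigenvalue exactly if $I-\cT(\lambda,\eps)$ is not invertible. In particular, $0$ is never an eigenvalue.

\subsection{Dissipation at high frequencies}

\begin{lemma}\label{lem:diss}
There is $c_0>0$ with the following property. Let $0\le\eps<\eps_0$, $\lambda\neq0$, $\Re\lambda\ge0$ and $|\lambda|\ge c_0\eps$. Then every solution $X\in\cX_0$ of \eqref{lin} with $\ell\in V_2'$ satisfies
\begin{align}
\|p\|_{L^2}+|\sigma[u]\bn|_{-1/2}&\le c\big((1+|\lambda|)\|w\|_{H^1}+\|\ell\|_{V_2'}\big),\label{press}\\
\|w\|_{H^1}^2&\le c\Re\big(\ell(w)+(p,d)_2\big)+c'|\lambda|^{-2}\|\ell\|_{V_2'}^2,\label{diss}
\end{align}
with fixed constants $c,c'>0$. In particular, $\lambda$ is not an eigenvalue.
\end{lemma}

\begin{proof}
Put $\vartheta=\eps(1+|\lambda|^{-1})\le\eps_0+1/c_0$. Since $|u|_{1/2}\le c|\lambda|^{-1}\|w\|_{H^1}$, the equations have the form
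\begin{multline*}
\rho\lambda^2(u,\phi)_1+a_1(u,\phi)+\lambda(J_\eps w,\phi)_2+a_2(w,\phi)-(p,K_\eps:\nabla\phi)_2\\
=\ell(\phi)+O\big(\vartheta\|w\|_{H^1}\|\phi\|_{H^1(\Om_2)}\big),
\end{multline*}
and $\|K_\eps:\nabla w-d\|_{L^2}\le c\eps|\lambda|^{-1}\|w\|_{H^1}$. Test functions in $V_2^0$ and Lemma \ref{lem:coercive} give the bound for $p$. The first two terms equal $\langle\sigma[u]\bn,\phi\rangle_\Gamma$, so \eqref{press} follows.

Now take $\phi=\lambda u$ in $\Om_1$ and $\phi=w$ in $\Om_2$. The first three terms have nonnegative real parts. Thus
\[
\Re a_2(w,w)\le\Re\big(\ell(w)+(p,d)_2\big)+c\vartheta\|w\|_{H^1}^2+c\eps|\lambda|^{-1}\|p\|_{L^2}\|w\|_{H^1}.
\]
We insert \eqref{press} and choose $\eps_0+1/c_0$ small. This gives \eqref{diss}.

For zero data we obtain $w=0$, $p=0$, and zero Cauchy data of $u$ on $\Gamma$. The extension of $u$ by zero across $\Gamma$ solves an elliptic system with constant coefficients. It is therefore analytic, and $u=0$.
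\end{proof}

From now on $c_0\eps_0<r_0$.

\begin{theorem}\label{thm:stable}
There is $c_1>0$ such that for $\rho\ge1$ and $0\le\eps\le c_1\rho^{-1/2}$ no eigenvalue satisfies $\Re\lambda\ge0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:diss} we may assume $|\lambda|\le c_0\eps$. Then $\|\cT(\lambda,\eps)\|<1$ by \eqref{T} if $c_1$ is small.
\end{proof}

\subsection{The fluid load at low frequencies}

\begin{lemma}\label{lem:load}
For small $\eps\ge0$ and $|\lambda|$ there is a bounded form $\mathfrak b_{\eps,\lambda}$ on $H^{1/2}(\Gamma)$, holomorphic in $\lambda$ and independent of $\rho$, such that $\lambda$ is an eigenvalue exactly if
\begin{equation}\label{reduced}
a_1(u,\phi)+\rho\lambda^2(u,\phi)_1+\mathfrak b_{\eps,\lambda}(u,\phi)=0\quad\text{for all }\phi\in V_1
\end{equation}
has a solution $u\in V_1\setminus\{0\}$. In norm, $\mathfrak b_{\eps,\lambda}=\eps b+O(\eps^2+|\lambda|)$, where the bounded form $b$ is given on smooth functions by
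\begin{equation}\label{b}
b(u,\phi)=\int_\Gamma(\tau\bt-P\bn)\cdot(u\cdot\nabla)\overline{\Psi[\phi]}\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Given $u|_\Gamma$, take test functions in $V_2^0$. This yields a Stokes problem for $(w,p)$, perturbed by an operator of norm $O(\eps+|\lambda|)$. Its unique solution is $O((\eps+|\lambda|)|u|_{1/2})$. The remaining test functions are the $\phi\in V_1$, extended by $\Psi=\Psi[\phi]$. They give \eqref{reduced}, with $\mathfrak b_{\eps,\lambda}$ collecting the fluid terms.

Up to $O(\eps^2+|\lambda|)$ we may put $\lambda=0$ and keep in $\cQ'(X_\eps)X$ only the terms that are bilinear in $\eps(W,P)$ and $\eta=\mathcal Du$. Let $u,\phi$ be smooth, and write
\[
(w,p)=\eps\big(W'+(\eta\cdot\nabla)W,\ P'+\eta\cdot\nabla P\big).
\]
Then $\dv W'=0$, and $W'=-\nu^{-1}(u\cdot\bn)\tau\bt$ on $\Gamma$. Since $\dv T=0$, the linearization of $\TT_u(w,p)$, divided by $\eps$, has the entries
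\[
\TT(W',P')_{ij}+\partial_k(T_{ij}\eta_k-T_{ik}\eta_j).
\]
The last bracket is antisymmetric in $j,k$. Integration by parts gives
\[
b(u,\phi)=a_2(W',\Psi)-\int_\Gamma(u\cdot\bn)\,T:\nabla\overline\Psi\,ds+\int_\Gamma T\bn\cdot(u\cdot\nabla)\overline\Psi\,ds .
\]
By \eqref{Psi} and \eqref{wall},
\[
a_2(W',\Psi)=-\int_\Gamma W'\cdot\TT(\overline\Psi,\overline\varpi)\bn\,ds
=\int_\Gamma2(u\cdot\bn)\,\tau\,\bt\cdot e(\overline\Psi)\bn\,ds .
\]
Also $T:\nabla\overline\Psi=2\tau\,\bt\cdot e(\overline\Psi)\bn$ on $\Gamma$. So the first two terms cancel, and \eqref{b} follows.
\end{proof}

\section{Instability}\label{sec:inst}

\subsection{Rayleigh waves in the half-plane}
For $\xi\in\R$ and $U=U(Y)\in H^1(\R_-;\C^2)$ let $e_\xi(U)$ be the symmetric matrix with diagonal entries $i\xi U_1$, $U_2'$ and off-diagonal entry $\frac12(U_1'+i\xi U_2)$. We set
\[
q_\xi(U,\tilde U)=\int_{-\infty}^0 2\mu\,e_\xi(U):\overline{e_\xi(\tilde U)}+\mu'\tr e_\xi(U)\,\overline{\tr e_\xi(\tilde U)}-c_R^2\,U\cdot\overline{\tilde U}\,dY .
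\]
The Rayleigh speed $c_R$ is the unique solution in $(0,\sqrt\mu)$ of
\[
(1+\gamma_S^2)^2=4\gamma_P\gamma_S,\qquad \gamma_S=\sqrt{1-c_R^2/\mu},\quad\gamma_P=\sqrt{1-c_R^2/(2\mu+\mu')},
\]
see \cite[Ch.~5]{Ac}.

An element of the kernel of $q_\xi$ is a decaying traction-free wave with phase speed $c_R/|\xi|$. For speeds below $\sqrt\mu$ this forces $|\xi|=1$. For all other speeds, and for $\xi=0$, at most the pressure wave decays, and its shear traction is not zero. So the kernel is trivial unless $\xi=\pm1$. There it is spanned by $\Theta$ and $\overline\Theta$, respectively, where $\Theta$ is a multiple of
\[
(1+\gamma_S^2)(i,\gamma_P)e^{\gamma_PY}-2\gamma_P(i\gamma_S,1)e^{\gamma_SY}.
\]
By Rayleigh's equation we can normalize
\begin{equation}\label{beta}
\Theta(0)=(i\beta,1),\qquad\beta=-\frac{1+\gamma_S^2}{2\gamma_P}<-\frac12 .
\end{equation}
Let $N=\|\Theta\|_{L^2}^2$. For $\xi>0$ we have $q_\xi(\Theta(\xi\,\cdot),\Theta)=c_R^2(\xi^2-1)(\Theta(\xi\,\cdot),\Theta)_{L^2}$. Differentiation at $\xi=1$ gives
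\begin{equation}\label{group}
\partial_\xi q_\xi|_{\xi=1}(\Theta,\Theta)=2c_R^2N .
\end{equation}
We write
\[
\|U\|_\xi^2=\int_{-\infty}^0|U'|^2+(1+\xi^2)|U|^2\,dY,\qquad
[U]_\xi=\sup_{\|(1-Y)\tilde U\|_\xi\le1}|q_\xi(U,\tilde U)| .
\]

\begin{lemma}\label{lem:1d}
For every $\vartheta>0$ there is $c_\vartheta$ such that for all $\xi\neq\pm1$ and all $U$
\[
(1+|\xi|)^{1/2}|U(0)|\le\vartheta\|U\|_\xi+c_\vartheta\Big(1+\frac1{||\xi|-1|}\Big)[U]_\xi .
\]
\end{lemma}

\begin{proof}
Otherwise there are $\xi_m,U_m$ for which the left-hand side equals one, $\|U_m\|_{\xi_m}$ is bounded, and $(1+||\xi_m|-1|^{-1})[U_m]_{\xi_m}\to0$. We pass to subsequences.

If $\xi_m\to\pm\infty$, then $|\xi_m|^{1/2}U_m(\cdot/|\xi_m|)$ has a weak limit $U$ in $H^1$ with $U(0)\ne0$. It lies in the kernel of $q_{\pm1}+c_R^2(\cdot,\cdot)_{L^2}$. Hence $e_{\pm1}(U)=0$ and $U=0$, a contradiction.

If $\xi_m\to\xi\in\R$, then $U_m$ has a nonzero weak limit in the kernel of $q_\xi$. After a conjugation, $\xi=1$ and the limit is $A\Theta$ with $A\ne0$. Since $q_1(U_m,\Theta)=0$, formula \eqref{group} gives
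\[
(\xi_m-1)^{-1}q_{\xi_m}(U_m,\Theta)\to2c_R^2NA\neq0 .
\]
This contradicts $[U_m]_{\xi_m}=o(|\xi_m-1|)$.
\end{proof}

\subsection{Rayleigh waves along the interface}
Near $\Gamma$ we describe points of $\Om_1$ by the arc length $s$ and the signed distance $y\le0$. Vector fields are described by their components in the frame $(\bt,\bn)$. With the curvature $\kappa$ defined by $\partial_s\bn=\kappa\bt$, the strain is
\begin{equation}\label{strain}
e_{11}=\frac{\partial_su_1+\kappa u_2}{1+\kappa y},\qquad e_{22}=\partial_yu_2,\qquad
2e_{12}=\partial_yu_1+\frac{\partial_su_2-\kappa u_1}{1+\kappa y},
\end{equation}
and $dx=(1+\kappa y)\,ds\,dy$. Let $\chi(y)$ be a cut-off supported in this neighborhood and equal to one near $y=0$. The parameter $h$ runs through a sequence tending to zero with $1/h\in(2\pi/|\Gamma|)\mathbb N$. On $V_1$ we use the norm $\|u\|_{(h)}=\|\nabla u\|_{L^2}+h^{-1}\|u\|_{L^2}$.

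Let $u=h^{1/2}e^{is/h}U(s,y/h)$ and $\phi=h^{1/2}e^{is/h}\tilde U(s,y/h)$. Taylor expansion of \eqref{strain} gives
\begin{equation}\label{expand}
a_1(u,\phi)-c_R^2h^{-2}(u,\phi)_1\sim\int_\Gamma q_1(U,\tilde U)\,ds+\sum_{m\ge1}h^mq^{(m)}(U,\tilde U).
\end{equation}
The forms $q^{(m)}$ are Hermitian, with coefficients smooth in $s$ and polynomial in $Y$. If $\tilde U$ is smooth and decays exponentially, all $s$-derivatives can be moved onto $\tilde U$. The remainders are then controlled by the norm of $U$ in $L^2(\Gamma;H^1(\R_-))$, and inserting $\chi$ causes only exponentially small errors.

The form $q^{(1)}$ has two parts. One arises from replacing $\xi$ by $1-ih\partial_s$ in $q_\xi$. The other is $\kappa(s)$ times a fixed Hermitian form in $Y$. By \eqref{group}, there is a real constant $c_2$ with
\begin{equation}\label{transport}
q^{(1)}(a\Theta,\psi\Theta)=N\int_\Gamma(\cM a)\bar\psi\,ds,\qquad\cM=-2ic_R^2\partial_s+c_2\kappa(s),
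\end{equation}
for scalar functions $a(s),\psi(s)$. The operator $\cM$ is self-adjoint on $L^2(\Gamma)$. Its eigenvalues are simple and its eigenfunctions have constant modulus. We fix an eigenpair $\cM a_0=z_1a_0$ with $|a_0|=1$.

\begin{lemma}\label{lem:quasi}
For every integer $m_0\ge2$ there are real numbers $z_h=h^{-2}(c_R^2+hz_1+O(h^2))$ and functions
\[
\varphi_h=h^{1/2}\chi(y)e^{is/h}\sum_{m=0}^{m_0}h^m\Theta_m(s,y/h),\qquad\Theta_0=a_0\Theta,
\]
with smooth exponentially decaying $\Theta_m$, such that
\[
|a_1(\varphi_h,\phi)-z_h(\varphi_h,\phi)_1|\le ch^{m_0}\|\phi\|_{(h)}\quad\text{for }\phi\in V_1 .
\]
\end{lemma}

\begin{proof}
We insert the ansatz and $h^2z_h=c_R^2+\sum_{m=1}^{m_0} h^mz_m$ into \eqref{expand}. At order $h^m$ we obtain, for each $s$, an inhomogeneous boundary value problem on $\R_-$ for $\Theta_m(s,\cdot)$ with the form $q_1$. Its characteristic roots $\pm\gamma_P,\pm\gamma_S$ are real and nonzero. So it has an exponentially decaying solution exactly if the data annihilate $\Theta$. The solution is determined up to a term $\alpha_m(s)\Theta$.

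By \eqref{transport}, the solvability condition for $m=1$ is $\cM a_0=z_1a_0$. For $m\ge2$ it is $(\cM-z_1)\alpha_{m-1}=z_ma_0+f_m$, with a smooth function $f_m$ that is already known. We choose $z_m$ so that the right-hand side is orthogonal to $a_0$, and solve for $\alpha_{m-1}$. This gives the estimate. Taking $\phi=\varphi_h$ shows $h^2\Im z_h=O(h^{m_0})$, so $z_h$ may be replaced by its real part.
\end{proof}

Many elastic eigenvalues may lie near $z_h$. The next lemma shows that only the two Rayleigh waves are visible on the interface.

\begin{lemma}\label{lem:compact}
Let $u_h\in V_1$ satisfy $\|u_h\|_{(h)}\le c$ and
\[
|a_1(u_h,\phi)-z_h(u_h,\phi)_1|\le o(h)\|\phi\|_{(h)}\quad\text{for }\phi\in V_1 .
\]
Then there are a subsequence and $A^\pm\in\C$ such that $v_h=u_h-A^+\varphi_h-A^-\overline{\varphi_h}$ satisfies
\[
|v_h|_{1/2}\to0,\qquad h^{-2}(v_h,\varphi_h)_1\to0,\qquad h^{-2}(v_h,\overline{\varphi_h})_1\to0 .
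\]
\end{lemma}

\begin{proof}
(i) \emph{Weak limits.} The functions $U_h^\pm(s,Y)=h^{-1/2}e^{\mp is/h}(\chi u_h)(s,hY)$ are bounded in $L^2(\Gamma;H^1(\R_-))$. Let $U^\pm$ be weak limits along a subsequence. The leading order of \eqref{expand} shows that $U^+(s,\cdot)$ lies in the kernel of $q_1$. Thus $U^+=a(s)\Theta$.

Next take $\tilde U=\psi(s)\Theta$ with smooth $\psi$. The leading term in \eqref{expand} vanishes identically. We divide by $h$ and pass to the limit. By \eqref{transport}, $\cM a=z_1a$ in distributions, so $U^+=A^+\Theta_0$. The same argument for $\overline{u_h}$ gives $U^-=A^-\overline{\Theta_0}$.

The sequence $v_h$ satisfies the assumptions of the lemma. Both of its weak limits vanish, because $e^{\pm2is/h}\rightharpoonup0$. This proves the last two assertions.

(ii) \emph{Traces.} Write $\chi v_h=h^{1/2}\sum_ke^{iks}U_k(y/h)$ with $k\in(2\pi/|\Gamma|)\mathbb Z$. Then $\sum_k\|U_k\|_{hk}^2\le c$. We test with finite sums $\phi=h^{1/2}\chi\sum_ke^{iks}\tilde U_k(y/h)$. By \eqref{strain}, the rescaled coefficients differ from the flat ones by $O(h(1-Y))$. Moving $\chi$ from $\phi$ to $v_h$ and replacing $h^2z_h$ by $c_R^2$ each cost $O(h)$. Hence
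\[
\Big|\sum_kq_{hk}(U_k,\tilde U_k)\Big|\le ch\Big(\sum_k\|(1-Y)\tilde U_k\|_{hk}^2\Big)^{1/2},
\]
that is, $\sum_k[U_k]_{hk}^2\le ch^2$. For $R\ge1$, Lemma \ref{lem:1d} gives
\[
\sum_{||k|-1/h|>R}(1+|hk|)|U_k(0)|^2\le c\vartheta^2+c\,c_\vartheta^2(h+1/R)^2 .
\]
For fixed $R$ there are boundedly many remaining terms, and they tend to zero by (i). Moreover, $|v_h|_{1/2}^2\le c\sum_k(1+|hk|)|U_k(0)|^2$. We let $h\to0$, then $R\to\infty$, then $\vartheta\to0$.
\end{proof}

\begin{lemma}\label{lem:work}
We have $b(\overline{\varphi_h},\varphi_h)\to0$ and $b(\varphi_h,\varphi_h)\to N|\Gamma|\zeta_0$, where
\[
\zeta_0=\frac1{N|\Gamma|}\int_\Gamma\big(i(1+2\beta-\beta^2)\tau-2\beta P\big)\,ds .
\]
Under Hypothesis \ref{hyp:shear}, $\Im\zeta_0\neq0$.
\end{lemma}

\begin{proof}
In the half-plane $y>0$, the decaying Stokes flow with boundary value $e^{iks}(\phi_1,\phi_2)$, $k>0$, is $(\partial_y\psi,-\partial_s\psi)$ with
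\[
\psi=e^{iks-ky}\big(i\phi_2/k+(\phi_1+i\phi_2)y\big).
\]
Its normal derivative at $y=0$ is $-ke^{iks}(2\phi_1+i\phi_2,\,i\phi_1)$. This determines the principal symbol of $\phi\mapsto\nabla\Psi[\phi]|_\Gamma$.

On $\Gamma$ we have $\varphi_h=h^{1/2}e^{is/h}(a_0(i\beta,1)+O(h))$, with an amplitude bounded in $C^\infty$. Up to errors $O(h^{1/2})$ in $L^2(\Gamma)$, the field $\Psi=\Psi[\varphi_h]$ therefore satisfies
\[
\partial_\bt\Psi=h^{-1/2}e^{is/h}a_0\,(-\beta,\,i),\qquad
\partial_\bn\Psi=h^{-1/2}e^{is/h}a_0\,(-i(1+2\beta),\,\beta).
\]
Consequently $(\varphi_h\cdot\nabla)\overline\Psi\to(i(1+2\beta-\beta^2),\,2\beta)$ in $L^2(\Gamma)$, and \eqref{b} gives the second limit. In $b(\overline{\varphi_h},\varphi_h)$ the leading integrand is $e^{-2is/h}$ times a fixed smooth function, which gives the first. Finally, $1+2\beta-\beta^2<-1/4$ by \eqref{beta}.
\end{proof}

\begin{remark}
The polynomial $1+2\beta-\beta^2$ is the one in Blake's formula \cite{Bl} for the speed of a swimming sheet. Its roots are $1\pm\sqrt2$. By \eqref{beta}, a Rayleigh wave never has one of these two polarizations.
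\end{remark}

\subsection{Unstable eigenvalues}

\begin{theorem}\label{thm:unstable}
Let Hypothesis \ref{hyp:shear} hold, and let $\delta\in(0,1/2)$ and $n\in\mathbb N$. There is $\eps_1\in(0,\eps_0)$, independent of $\rho$, such that for
\[
\rho^{-1/2+\delta}\le\eps\le\eps_1
\]
there are at least $n$ distinct non-real eigenvalues with positive real part.
\end{theorem}

\begin{proof}
It suffices to consider an arbitrary sequence of pairs $(\eps,\rho)$ with $\rho^{-1/2+\delta}\le\eps\to0$ and to prove the claim for all late terms. Note that $\rho^{-1/2}\le\eps^{1+2\delta}$. Fix $l\in\{1,\dots,n\}$, choose $h$ with $lh\eps^{-\delta}\to1$, and take $m_0>1/\delta$ in Lemma \ref{lem:quasi}. Then $h^{m_0}=o(\eps)$ and $\eps=o(h)$.

On the disc $\Delta=\{|\zeta-\zeta_0|\le|\Im\zeta_0|/2\}$ we define
\[
\lambda(\zeta)=\sqrt{-(z_h+\eps h^{-2}\zeta)/\rho}
\]
with the principal root. The radicand is not real. So $\lambda(\zeta)$ is holomorphic, not real, and has positive real part. Since $|\lambda(\zeta)|\le c\eps^{1+\delta}$, Lemma \ref{lem:load} shows that $b_h^\zeta=\eps^{-1}\mathfrak b_{\eps,\lambda(\zeta)}$ tends to $b$ in norm, uniformly on $\Delta$. For $f\in H^{-1/2}(\Gamma)$ consider
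\begin{equation}\label{forced}
a_1(u,\phi)-(z_h+\eps h^{-2}\zeta)(u,\phi)_1+\eps b_h^\zeta(u,\phi)=\eps f(\phi)\quad\text{for }\phi\in V_1 .
\end{equation}
For $f=0$ this is \eqref{reduced}. Since $a_1+\eps b_h^\zeta$ is coercive, the problem is Fredholm of index zero.

(i) \emph{The limit problem.} Let $u_h$ solve \eqref{forced} with data $f_h$ and $\zeta_h\to\zeta$ in $\Delta$, and assume $|u_h|_{1/2}+|f_h|_{-1/2}\le c$. We take $\phi=u_h$. The imaginary part bounds $h^{-1}\|u_h\|_{L^2}$, and the real part then bounds $\|u_h\|_{(h)}$. As $\eps=o(h)$, Lemma \ref{lem:compact} applies.

Now test \eqref{forced} with $\varphi_h$ and $\overline{\varphi_h}$, and divide by $\eps$. We have $h^{-2}(\varphi_h,\varphi_h)_1\to N|\Gamma|$ and $h^{-2}(\overline{\varphi_h},\varphi_h)_1\to0$, and $b$ is real on real functions. Lemmas \ref{lem:quasi}--\ref{lem:work} give, along a subsequence,
\begin{equation}\label{limit}
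N|\Gamma|(\zeta_0-\zeta)A^+=\lim f_h(\varphi_h),\qquad
N|\Gamma|(\overline{\zeta_0}-\zeta)A^-=\lim f_h(\overline{\varphi_h}).
\end{equation}

(ii) \emph{A bound on $\partial\Delta$.} For small $h$ and $\zeta\in\partial\Delta$, all solutions of \eqref{forced} satisfy $|u|_{1/2}\le c|f|_{-1/2}$. Otherwise there is a subsequence of solutions with $|u_h|_{1/2}=1$ and $f_h\to0$. Then \eqref{limit} gives $A^\pm=0$, and Lemma \ref{lem:compact} gives $|u_h|_{1/2}\to0$, a contradiction.

(iii) \emph{Conclusion.} Suppose that along a subsequence no $\lambda(\zeta)$, $\zeta\in\Delta$, is an eigenvalue. Take $f_h=(\varphi_h,\cdot)_{H^{1/2}(\Gamma)}$, which is bounded. The solution of \eqref{forced} is then holomorphic on $\Delta$. By (ii) and the maximum principle, its trace is bounded at $\zeta=\zeta_0$. So \eqref{limit} yields $|\varphi_h|_{1/2}\to0$ along a subsequence, which is false.

Hence for all late terms there is an eigenvalue $\lambda(\zeta)$ with $\zeta\in\Delta$. It satisfies $\rho\eps^{2\delta}|\lambda|^2\to c_R^2l^2$, so different $l$ give different eigenvalues.
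\end{proof}

\section{Time-periodic solutions}\label{sec:per}

In this section $\rho\ge1$ is fixed, and constants may depend on it. Until the statement of Theorem \ref{thm:main} we assume that for some $\eps_2\in(0,\eps_0)$ there is an eigenvalue with positive real part.

\subsection{A crossing point}
Let $\Pi_m$ be the projections of $L^4(\Om)$ given by averaging over the cells of finer and finer grids. Consider a continuous loop of compact operators $A$ with $I-A$ invertible. Then $\Pi_mA\to A$ uniformly in norm, and the winding number of $\det(I-\Pi_mA)$ is the same for all large $m$. We call it the \emph{index} of the loop. It is a homotopy invariant. For a holomorphic family and the boundary of a planar domain, it counts with positive multiplicities the interior points where $I-A$ is not invertible \cite{GS}.

\begin{lemma}\label{lem:cross}
The set $\mathcal C=\{(\omega,\eps)\in\R\times[0,\eps_2]: i\omega\text{ is an eigenvalue}\}$ is finite. It contains a point $\alpha_*=(\omega_*,\eps_*)$ with $\omega_*>0$ and $0<\eps_*<\eps_2$ such that $\cT(i\omega,\eps)$ has nonzero index along small circles around $\alpha_*$.
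\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of $(\lambda,\eps)\in\C^2$ with $|\lambda|<r_0$, $|\eps|<\eps_0$ for which neither $I-\cT(\lambda,\eps)$ nor $I-\cT(-\lambda,\eps)$ is invertible. Locally it is the common zero set of two holomorphic determinants, so it is analytic. For real $\eps$ the eigenvalues are symmetric under conjugation. Together with Lemma \ref{lem:diss}, this shows that $(i\omega,\eps)\in\Sigma$ and $|\omega|<r_1:=c_0\eps_2$ whenever $(\omega,\eps)\in\mathcal C$.

One of $\pm\lambda$ has nonnegative real part. Hence, by Lemma \ref{lem:diss}, $\Sigma$ meets neither $\{|\lambda|=r_1\}\times[0,\eps_2]$ nor $\{\eps=0\}$. For a small connected complex neighborhood $O$ of $[0,\eps_2]$, the projection of $\Sigma\cap(\{|\lambda|<r_1\}\times O)$ to $O$ is therefore proper.

By Remmert's theorem, the image of an analytic set under a proper holomorphic map is analytic \cite{Ch}. Our image omits $0$, so it is discrete in $O$. For each $\eps$ there are only finitely many eigenvalues with $|\lambda|\le r_1$, by the analytic Fredholm theorem. Thus $\mathcal C$ is finite.

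The unstable eigenvalue persists under small changes of $\eps_2$. After decreasing $\eps_2$ slightly we may assume that no point of $\mathcal C$ has $\eps=\eps_2$. Let $Q=\{\Re\lambda\ge0,\ |\lambda|\le r_1\}$. The index of $\cT(\cdot,\eps)$ along $\partial Q$ is zero for $\eps=0$ and positive for $\eps=\eps_2$. Up to sign, the difference is the sum of the indices around the singular points on the cylinder $\partial Q\times[0,\eps_2]$. These are the points of $\mathcal C$, so one of them has nonzero index. Its frequency is not zero, and by conjugation we may take it positive.
\end{proof}

Let $\cU\subset(0,\infty)\times(0,\eps_2)$ be a closed disc centered at $\alpha_*$. We take it so small that
\begin{equation}\label{nonres}
(j\omega,\eps)\notin\mathcal C\quad\text{for all }j\in\mathbb Z\text{ and }\alpha=(\omega,\eps)\in\cU\setminus\{\alpha_*\}.
\end{equation}
Fix $j_1\in\mathbb N$ with $j_1\omega\ge1$ on $\cU$.

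\subsection{Recovering the solid from the interface}

\begin{hypothesis}\label{hyp:star}
The core $\Om_0$ is star-shaped.
\end{hypothesis}

\begin{lemma}\label{lem:obs}
Let Hypothesis \ref{hyp:star} hold. If $z\ge1$ and $u\in V_1\cap H^2(\Om_1)$ solves $-\dv\sigma[u]=zu$, then, with $c$ independent of $z$,
\[
\|u\|_{H^1}\le c\big(|u|_{1/2}+|\sigma[u]\bn|_{-1/2}\big)^{1/4}\|u\|_{H^2}^{3/4}.
\]
\end{lemma}

\begin{proof}
Put the origin at a star center of $\Om_0$, and let $n_1$ be the outer normal of $\Om_1$. Multiplication by $(x\cdot\nabla)\bar u$ gives Rellich's identity, which in two dimensions reads
\[
z\|u\|_{L^2}^2=\int_{\partial\Om_1}\Re\big(\sigma[u]n_1\cdot(x\cdot\nabla)\bar u\big)+\tfrac12(x\cdot n_1)\big(z|u|^2-\sigma[u]:\nabla\bar u\big)\,ds .
\]
On $\Gamma_1$ we have $u=0$, so the integrand equals $\frac12(x\cdot n_1)\,\sigma[u]:\nabla\bar u\le0$. On $\Gamma$ the gradient is a linear combination of $\partial_su$ and $\sigma[u]\bn$. By interpolation on $\Gamma$,
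\[
\|u\|_{L^2}^2\le c\big(\|u\|_{H^1(\Gamma)}^2+\|\sigma[u]\bn\|_{L^2(\Gamma)}^2\big)
\le c\big(|u|_{1/2}+|\sigma[u]\bn|_{-1/2}\big)\|u\|_{H^2}.
\]
We conclude with $\|u\|_{H^1}^2\le c\|u\|_{L^2}\|u\|_{H^2}$.
\end{proof}

\subsection{A priori estimates}
We rescale time so that the period is $2\pi$ and $\partial_t$ becomes $\omega\partial_t$. For $f=\sum_jf_je^{ijt}$ with coefficients in a Banach space $E$ we set
\[
\|f\|_{m,E}^2=\sum_j(1+j^2)^m\|f_j\|_E^2 .
\]
Let $\PP_M$ be the truncation to $|j|\le M$, where $M\ge j_1$, and let $\PP_0$ be the mean. We write the state as $X_\eps+X$, with $X=(u,w,p)$ and $\eta=\mathcal Du$. Let $\cI^\alpha(X)$ be the rescaled inertial force $\cI(X_\eps+X)$. The Galerkin problem is to find a real $\cX$-valued $X=\PP_MX$ with
\begin{equation}\label{Gal}
\left\{\begin{aligned}
&\cL X=\PP_M\big(\cQ(X_\eps+X)-\cQ(X_\eps)+\cI^\alpha(X)\big),\\
&w\in V_2,\qquad w=\omega\partial_tu\text{ on }\Gamma .
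\end{aligned}\right.
\end{equation}
We use the quantities
\begin{align*}
\tn X&=\|X\|_{2,\cX}+\|w\|_{11,H^1}+\|p\|_{10,L^2},\\
\mathsf m(X)&=\sum_{1\le|j|\le j_1}\big(\|u_j\|_{H^1}+\|w_j\|_{L^4}\big).
\end{align*}

\begin{proposition}\label{prop:apriori}
Let Hypothesis \ref{hyp:star} hold. There are $r_2,c>0$, independent of $M$ and $\alpha\in\cU$, such that every solution of \eqref{Gal} with $\|X\|_{2,\cX}\le r_2$ satisfies $\tn X\le c\,\mathsf m(X)$.
\end{proposition}

\begin{proof}
Put $r=\|X\|_{2,\cX}$ and $\mathsf m=\mathsf m(X)$. For $|j|\le M$ the coefficient $X_j$ solves \eqref{lin} with $\lambda=ij\omega$. Its data $(\ell_j,d_j)$ are the coefficients of the Taylor remainder
\[
\ell(\phi)=-\omega(\hat J\partial_tw,\phi)_2+(p\hat K,\nabla\phi)_2+\ell^0(\phi),\qquad d=-\hat K:\nabla w .
\]
Here $\hat J=J-J_\eps$ and $\hat K=K-K_\eps=\cof\nabla\eta$, where $J,K$ belong to $u_\eps+u$. Both vanish outside $C_1$.

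The functional $\ell^0$ has two parts. The first is the integral of $-(\nabla w\,w)\cdot\bar\phi$ over $\Om_2\setminus C_1$. The second consists of integrals over $C_1$ of $\bar\phi$ and $\nabla\bar\phi$ against convergent power series in $v=(\nabla\eta,\partial_t\eta,w,\nabla w)$. These series start at degree two and have coefficients in $L^\infty(C_1)$.

(i) \emph{The remainder.} The interface condition gives $\|\eta\|_{12,H^1}\le c\tn X$. Hence
\[
\|(\hat J,\hat K,w,\nabla w,p)\|_{2,L^\infty(C_1)}+\|v\|_{1,L^\infty(C_1)}\le cr,
\]
\[
\|\hat K\|_{12,L^2}+\|(\hat J,v)\|_{11,L^2}\le c\tn X .
\]
By Lemma \ref{lem:prod}(ii), a monomial of degree $n$ in $v$ is bounded by $(cr)^{n-1}\tn X$ in $\|\cdot\|_{11,L^2(C_1)}$. We apply Lemma \ref{lem:prod}(i) to $\nabla w\,w$, regarded as a bilinear map $H^1\times H^1\to L^{4/3}$, and to the Taylor series of $\cQ\colon\cX\to\cY$. The remainder of $\cI^\alpha$ is bounded in $\|\cdot\|_{2,L^4}$ by $cr\|(w,\eta)\|_{3,L^4}$. Altogether,
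\begin{equation}\label{rem}
\|(\ell,d)\|_{2,\cY}+\|\ell\|_{10,V_2'}+\|\ell^0\|_{11,V_2'}\le cr\tn X .
\end{equation}

(ii) \emph{Cancellation at top order.} Let $\partial=\partial_t^{11}$. The sum $\sum_jj^{22}(\ell_j(w_j)+(p_j,d_j)_2)$ is the time average of $(\partial\ell)(\partial w)+(\partial p,\partial d)_2$. The two terms $\pm(\hat K\partial p,\nabla\partial w)_2$ cancel. After an integration by parts in time, the sum equals the average of
\begin{multline*}
\tfrac\omega2\big((\partial_t\hat J)\partial w,\partial w\big)_2-\omega\big([\partial,\hat J]\partial_tw,\partial w\big)_2+(\partial\ell^0)(\partial w)\\
+\big([\partial,\hat K]p,\nabla\partial w\big)_2-\big(\partial p,[\partial,\hat K]:\nabla w\big)_2 .
\end{multline*}
In the last term we move one time derivative from $\partial p$ to the commutator. Lemma \ref{lem:prod}(iii) and step (i) give
\begin{equation}\label{cancel}
\Big|\sum_jj^{22}\big(\ell_j(w_j)+(p_j,d_j)_2\big)\Big|\le cr\tn X^2 .
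\end{equation}
By \eqref{rem}, the same bound holds for the sum over $|j|>j_1$.

(iii) \emph{Time regularity.} From $X_j=S_\eps(ij\omega)(\cI_{ij\omega}X_j+(\ell_j,d_j))$ we get
\begin{equation}\label{ell}
\|X_j\|_\cX\le c\big(j^2\|u_j\|_{H^1}+|j|\,\|w_j\|_{L^4}+\|(\ell_j,d_j)\|_\cY\big).
\end{equation}
So the harmonics $|j|\le j_1$, including the mean, are bounded by $c(\mathsf m+r\tn X)$. For $j_1<|j|\le M$ we multiply \eqref{diss} by $j^{22}$ and sum. With \eqref{rem}, \eqref{cancel} and then \eqref{press} we obtain
\begin{equation}\label{time}
\|w\|_{11,H^1}^2+\|p\|_{10,L^2}^2+\|\sigma[u]\bn\|_{10,H^{-1/2}(\Gamma)}^2\le c\big(\mathsf m^2+r\tn X^2\big).
\end{equation}

(iv) \emph{Space regularity.} For $|j|>j_1$ we have $-\dv\sigma[u_j]=\rho j^2\omega^2u_j$. Lemma \ref{lem:obs} and Young's inequality give, for every $\vartheta>0$,
\[
j^2\|u_j\|_{H^1}\le\vartheta\|X_j\|_\cX+c_\vartheta j^8\big(\|w_j\|_{H^1}+|\sigma[u_j]\bn|_{-1/2}\big).
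\]
We insert this in \eqref{ell} and absorb the first term. Together with \eqref{rem} and \eqref{time}, this yields $\tn X^2\le c\,\mathsf m^2+cr\tn X^2$. Since $X$ is a trigonometric polynomial, $\tn X$ is finite, and the claim follows for small $r_2$.
\end{proof}

\subsection{Bifurcation}
We come to the main result.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:domain}, let Hypotheses \ref{hyp:shear} and \ref{hyp:star} hold, and let $\delta\in(0,1/2)$. For every sufficiently large $\rho$ there are numbers
\[
c_1\rho^{-1/2}<\eps_*<\rho^{-1/2+\delta},\qquad0<\omega_*<c_0\eps_*,
\]
and a sequence $(\omega^n,\eps^n)\to(\omega_*,\eps_*)$ with the following property. System \eqref{ALE} with the steady inflow $\eps^ng$ has a solution $X^{(n)}$ of period $2\pi/\omega^n$ whose displacement on $\Gamma$ is not constant in time, and
\[
\sup_{t\in\R}\|X^{(n)}(t)-X_{\eps_*}\|_\cX\to0 .
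\]
\end{theorem}

\begin{remark}
We do not claim that these solutions form a smooth curve or that they are stable. Theorems \ref{thm:stable} and \ref{thm:unstable} concern eigenvalues only. If the body and the inflow are both symmetric about the axis of the channel, then \eqref{shear} fails and the theorem does not apply.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For large $\rho$, Theorem \ref{thm:unstable} allows us to take $\eps_2=\rho^{-1/2+\delta}$. Let $\alpha_*$ be given by Lemma \ref{lem:cross}. The bounds on $\eps_*$ and $\omega_*$ follow from Theorem \ref{thm:stable} and Lemma \ref{lem:diss}.

(i) \emph{The inertial force as unknown.} Let $\cZ_M$ be the space of real $L^4(\Om)$-valued trigonometric polynomials of degree at most $M$ with mean zero. Its norm is $\|Z\|=\|Z\|_{2,L^4}$. Put
\[
\mathcal N^\alpha(X)=\cQ(X_\eps+X)-\cQ(X_\eps)-\cQ'(X_\eps)X+\PP_0\cI^\alpha(X).
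\]
By Lemma \ref{lem:prod}(i), $\cI^\alpha$ is analytic near zero from the norm $\|\cdot\|_{2,\cX}$ to $\|\cdot\|_{0,L^4}$. Its linear part has mean zero. So $\mathcal N^\alpha$ is analytic from $\|\cdot\|_{2,\cX}$ to $\|\cdot\|_{2,\cY}$ and vanishes to second order.

By the contraction principle, for small $Z\in\cZ_M$ the system
\[
X_j=S_\eps(ij\omega)\big(\mathcal N^\alpha(X)+Z\big)_j,\qquad|j|\le M,
\]
has a unique small solution $X=X(\alpha,Z)$ of degree at most $M$. It is continuous in $(\alpha,Z)$ and satisfies $\|X\|_{2,\cX}\le c\|Z\|$. The radii and constants do not depend on $M$. We define
\[
\cF_M(\alpha,Z)=(\PP_M-\PP_0)\,\cI^\alpha(X(\alpha,Z)).
\]
Fixed points of $\cF_M(\alpha,\cdot)$ give solutions of \eqref{Gal}.

The map $\cF_M$ is continuous and commutes with time translations. It is compact, because on bounded subsets of $\cX$ the functions $u,\eta$ are precompact in $C^1$ and $w$ is precompact in $L^4(\Om_2)\cap C^1(\overline{C_1})$. Uniformly in $M$ and $\alpha$,
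\begin{equation}\label{linF}
\cF_M(\alpha,Z)_j=\cT(ij\omega,\eps)Z_j+O(\|Z\|^2),\qquad1\le|j|\le M .
\end{equation}

(ii) \emph{Galerkin solutions of prescribed size.} Let $Z$ be a small fixed point. In $\Om_1$ we have $Z=-\dv\sigma[u]$. In $\Om_2$ the norm of $Z$ is at most $c\|(w,\eta)\|_{3,L^4}$. With Proposition \ref{prop:apriori} this gives
\begin{equation}\label{equiv}
\|Z\|\le c\tn X,\qquad\tn X\le c\,\mathsf m(X),\qquad\mathsf m(X)\le c\|Z\| .
\end{equation}
If $\alpha\in\partial\cU$, then \eqref{nonres} and \eqref{linF} give $Z_j=O(\|Z\|^2)$ for $|j|\le j_1$. Hence $\mathsf m(X)\le c\|Z\|^2$. By \eqref{equiv} there is $r_3>0$, independent of $M$, such that $Z=0$ is the only fixed point with $\|Z\|\le r_3$ and $\alpha\in\partial\cU$.

Let $0<r\le r_3$. By Lemmas \ref{lem:cross} and \ref{lem:degree}, for every $M$ there are $\alpha^M\in\cU$ and a fixed point with $\|Z\|=r$. The corresponding solution $X^M$ of \eqref{Gal} satisfies $\tn{X^M}\le cr$ and $\mathsf m(X^M)\ge r/c$.

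(iii) \emph{The limit $M\to\infty$.} Along a subsequence, $\alpha^M\to\alpha\in\cU$ and $X^M_j\rightharpoonup X_j$ in $\cX$ for every $j$. The tails of $\sum_j|j|\,\|X_j^M\|_\cX$ are uniformly small. Hence $X\in C^1(\R;\cX)$, and $X^M\to X$ in $C^1(\R;E)$ for every space $E$ in which $\cX$ is compactly embedded.

In particular, $\nabla\eta$, $\partial_t\eta$, $\nabla w$ and $p$ converge uniformly on $C_1$, while $w$ and $\partial_tw$ converge in $L^4(\Om_2)$. Together with the weak convergence of $\nabla w$ in $L^2(\Om_2)$, this allows us to pass to the limit in each Fourier coefficient of \eqref{Gal}. The equation in the solid gives $u\in C^2(\R;L^4(\Om_1))$. After undoing the rescaling, $X_\eps+X$ is a periodic solution of \eqref{ALE}. It satisfies $\tn X\le cr$ and $\mathsf m(X)\ge r/c>0$.

(iv) \emph{The interface moves.} Suppose that $u|_\Gamma$ is constant in time. Then so are $J$, $F$ and $K$, and $\partial_tw\in V_2^0$ satisfies $K:\nabla\partial_tw=0$. We differentiate the fluid equation in time, test with $\partial_tw$, and integrate over a period. Lemma \ref{lem:coercive} gives
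\[
\|\partial_tw\|_{0,H^1}^2\le c\sup_t\|X_\eps+X(t)\|_\cX\,\|\partial_tw\|_{0,H^1}^2,
\]
with $c$ independent of $\rho$. For small $\eps_0$ and $r$ it follows that $\partial_tw=0$, and then $\partial_tp=0$. The coefficients $u_j$ with $j\ne0$ thus have zero Cauchy data on $\Gamma$ and vanish. This contradicts $\mathsf m(X)>0$.

Finally, we shrink $\cU$ to $\alpha_*$ and choose $r$ sufficiently small for each disc. This gives the sequence.
\end{proof}

\appendix

\section{Products of periodic functions}

\begin{lemma}\label{lem:prod}
Let $m\ge1$ be an integer.

(i) For a bounded bilinear map $A\colon E_1\times E_2\to E$,
\[
\|A(f,\tilde f)\|_{m,E}\le c\big(\|f\|_{1,E_1}\|\tilde f\|_{m,E_2}+\|f\|_{m,E_1}\|\tilde f\|_{1,E_2}\big).
\]
A bounded $n$-linear map $A$ has norm at most $c^n\|A\|$ with respect to the norms $\|\cdot\|_{m,\cdot}$.

(ii) $\|af\|_{m,L^2}\le c\big(\|a\|_{1,L^\infty}\|f\|_{m,L^2}+\|a\|_{m,L^2}\|f\|_{1,L^\infty}\big)$.

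(iii) For $n\in\{0,1\}$ and $[\partial_t^m,a]f=\partial_t^m(af)-a\partial_t^mf$,
\[
\|[\partial_t^m,a]f\|_{n,L^2}\le c\big(\|a\|_{2,L^\infty}\|f\|_{m+n-1,L^2}+\|a\|_{m+n,L^2}\|f\|_{1,L^\infty}\big).
\]
\end{lemma}

\begin{proof}
Split each convolution of Fourier coefficients according to the factor with the largest frequency, and put the weight on that factor. Then use Young's inequality $\ell^1*\ell^2\subset\ell^2$ and $\sum_j\|f_j\|_E\le c\|f\|_{1,E}$. This proves (i) and (ii).

In (iii) the product $a_{j-l}f_l$ carries the factor $|j^m-l^m|$. It is at most $c|j-l||l|^{m-1}$ if $|j-l|\le|l|$, and at most $c|j-l|^m$ otherwise. The same argument applies.
\end{proof}

\section{An equivariant fixed point lemma}

The following is a form of the topological Hopf theorem \cite{AY,Iz,IV}. We include a proof for completeness.

\begin{lemma}\label{lem:degree}
Let $\cU\subset\R^2$ be a closed disc, and let $\cF\colon\cU\times\{Z\in\cZ_M:\|Z\|\le r\}\to\cZ_M$ be continuous, compact and equivariant under time translations. Assume
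\[
\cF(\alpha,Z)_j=A_j(\alpha)Z_j+o(\|Z\|),\qquad1\le j\le M,
\]
uniformly in $\alpha$, with continuous families of compact complex linear operators $A_j$. For $\alpha\in\partial\cU$ let all $I-A_j(\alpha)$ be invertible, and let $Z=0$ be the only fixed point. If some $A_j$ has nonzero index along $\partial\cU$, then $\cF(\alpha,Z)=Z$ for some $\alpha\in\cU$ and some $Z$ with $\|Z\|=r$.
\end{lemma}

\begin{proof}
Suppose not. Let $k_1$ be the largest $j$ with nonzero index, and call this index $n$. We restrict $\cF$ to the invariant subspace of functions with period $2\pi/k_1$. There, only the harmonic $k_1$ has nonzero index.

Choose $r'<r$ so small that, for $\alpha\in\partial\cU$ and $\|Z\|=r'$, the remainder is less than half the norm of the linear part of $Z-\cF(\alpha,Z)$. By compactness, $Z-\cF(\alpha,Z)$ is bounded away from zero on $\cU\times\{\|Z\|=r\}$ and on $\partial\cU\times\{r'\le\|Z\|\le r\}$. These properties and the indices persist when $\cF$ is replaced by $\Pi_m\cF$ with large $m$.

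We restrict $Z$ to the range of $\Pi_m$ and put $f=Z-\Pi_m\cF$. This is a map on a ball of some $\C^d$. It is equivariant for a circle action with positive weights $k_1,\dots,k_d$. Let $\mathbb S$ be the sphere $\|Z\|=r$, and identify $\cU$ with the unit disc in $\C$.

On $\partial\cU\times\mathbb S$ the map $f$ is homotopic to its linear part through equivariant maps without zeros. Loops of invertible complex matrices are classified by the winding number of the determinant. Applying this to each harmonic, we deform $f$ further to
\[
f_0(\alpha,z)=(\alpha^nz_1,z_2,\dots,z_d),
\]
where $\alpha^n$ means $\bar\alpha^{|n|}$ if $n<0$.

Compose with the map $S^{2d-1}\to\mathbb S$ that sends $\zeta$ to the radial projection of $(\zeta_1^{k_1},\dots,\zeta_d^{k_d})$. Equivariant maps then become sections of $\bigoplus_i\mathcal O(k_i)$ over $\cU\times\C P^{d-1}$. This is an oriented bundle of real rank $2d$ over a compact oriented manifold of dimension $2d$. The algebraic number of zeros of a section depends only on the homotopy class of its nonvanishing boundary values.

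The section $f$ has no zeros. The section $f_0$ vanishes only at $(0,[1:0:\dots:0])$, with local degree $nk_2\cdots k_d\ne0$. This is a contradiction.
\end{proof}

\end{document}
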